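\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\Alg}{\texttt{Alg}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fb}{\breve{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rounding Before Resampling: A Short Proof of the\\
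Risk Bound for Interleaved Wild Refitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the fixed-design theorem of Hu and Simchi-Levi (2026), which bounds the optimism of a black-box least-squares fit by wild refits on $K$ subsamples of size $m$. We give a short proof without Fourier analysis, operator theory or matrix concentration: we round the fitted values to a coarse lattice and symmetrize inside each cell. The proof covers every function class, design and pilot predictor, and shows that a single round already gives a valid bound. The original inequality follows, with its constants, once $m\ge4K\log(15m)$.

The most literal form of the original statement is false, so two qualifications are needed. The inequality can fail when $K$ is of order $m\log^3m$. Also, the source uses two normalizations of the optimism. We prove the smaller one in general and the larger one for symmetric noise, and we show that the larger one can fail otherwise. Finally, we identify the Fourier decay rates for which the random-design extension holds.
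\end{abstract}

\section{Introduction}
Modern predictors are often too complicated for their error to be bounded through a description of the model class. Measuring the error empirically is also costly. A validation set takes data away from training, and cross-validation repeats a training run that may have been affordable only once.

\citet{HS26} propose a procedure that avoids both costs. It multiplies the residuals by random signs, draws $K$ subsamples of size $m\ll n$, and retrains the model twice on each. Their main theorem, in their Section~4.2, asserts that the average optimism of these small refits bounds the true optimism, up to a pilot error and a deviation term. We call their paper \emph{the source}.

The difficulty is that functions that are close on the full sample may be far apart on a subsample. The source addresses it with a uniform equivalence of empirical norms, derived from Fourier truncation, Toeplitz operators and the matrix Bernstein inequality. We know of no other argument for the theorem, and this equivalence does not hold under the stated assumptions (Subsection~\ref{sub:limits}).

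\paragraph{Our Contributions.}
We show that no uniform comparison of norms is needed. A subsample distorts the norm of a given function only if the function has very large values, and there are few possible patterns of such values. We therefore group functions by their pattern and symmetrize within each group. After that, only two functions have to be passed to the subsample, and the scalar Bernstein inequality does this. A separate contraction lemma handles pilots with large residuals.

The result, Theorem~\ref{thm:main}, holds for each round separately and drops the source's assumptions on Fourier decay and on the covariate density. Corollary~\ref{cor:source} deduces the source's inequality, with the same constants, for every $K$ and $\delta$ and all sufficiently large $n$. It falls short of the literal statement in two respects: the threshold for $n$ depends on $K$, and the optimism normalized by $2/n$ rather than $1/n$ is covered only for symmetric noise. Proposition~\ref{prop:limits} shows that the statement is false if either qualification is dropped.

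\subsection{Literature Review}
Wild refitting is due to \citet{W25}, who treats symmetric noise and remarks that asymmetry costs a factor of two. Our Lemma~\ref{lem:refit} is his Lemma~1, and the plan of symmetrizing and then splitting off a pilot error is also his. \citet{HS25a,HS25b} extend the method to other losses; the second paper introduces the pair of refits with opposite signs. These works refit on the full sample. The subsampled algorithm and the form of the bound belong to \citet{HS26}.

Our ingredients have classical origins. The count of cells is the standard covering of a Euclidean ball by cubes \citep{Schutt}. For the effect of random coordinate projections on norms, see \citet{MV}. Lemma~\ref{lem:contract} is a high-probability relative of Kahane's contraction principle \citep[Theorem~4.4]{LT} and of the inequality of \citet{Anderson}. We prove it with the sequential coupling of \citet{Marton}, started at a random coordinate; we have not seen the lemma in this form. Lemma~\ref{lem:population}, used only for random design, is a standard argument for kernels of finite trace; compare \citet{RCR} and \citet{MU}. Our counterexamples interpolate with narrow pulses, a device that the source uses to study its pilot error.

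\paragraph{Paper Structure.}
Sections~\ref{sec:model} and~\ref{sec:alg} give the model and the algorithm. Section~\ref{sec:fixed} proves the fixed-design bound and describes its limits. Section~\ref{sec:random} treats random design. Appendix~\ref{app:tools} states the concentration inequalities that we quote, and Appendices~\ref{app:fixed} and~\ref{app:random} contain the remaining proofs. The complete proof of the main theorem consists of Subsections~\ref{sub:bound} and~\ref{app:lemmas}.

\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$, and let $\|\cdot\|_2$ be the Euclidean norm. Products of vectors are coordinatewise. Inside empirical inner products, a function $f$ stands for the vector $(f(x_i))_{i\in[n]}$. For $\cS\subset[n]$, put
\[
\ip ab_\cS=\frac1{|\cS|}\sum_{i\in\cS}a_ib_i,\qquad
\|a\|_\cS^2=\ip aa_\cS,\qquad
\BB_r(g;\cS)=\{f\in\cF:\|f-g\|_\cS\le r\}.
\]
We write $\cD$ in place of $\cS$ when $\cS=[n]$.

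\section{Model Setup: Least Squares over an Arbitrary Class}\label{sec:model}
The dataset is $\cD=\{(x_i,y_i)\}_{i=1}^n$, with $y_i=f^*(x_i)+w_i$. The covariates are fixed; if they are random, we condition on them. On any dataset, the procedure $\Alg$ returns a minimizer of the square loss over a class $\cF$. We write $\fb=\Alg(\cD)$.

\begin{assumption}\label{ass:model}
The class $\cF$ contains $f^*$. The $w_i$ are independent, have mean zero, and take values in $[-\tau,\tau]$.
\end{assumption}

We work under this assumption throughout. The empirical excess risk is $\cE_\cD(\fb)=\hat r_n^2$, where $\hat r_n=\|\fb-f^*\|_\cD$. Comparing the losses of $\fb$ and $f^*$ gives the first inequality below. For convex $\cF$, the optimality condition $\ip{y-\fb}{f^*-\fb}_\cD\le0$ gives the second:
\begin{equation}\label{eq:basic}
\cE_\cD(\fb)\le2\ip w{\fb-f^*}_\cD,\qquad
\cE_\cD(\fb)\le\ip w{\fb-f^*}_\cD\quad\text{if $\cF$ is convex}.
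\end{equation}

The source assumes in addition that the covariates are i.i.d.\ on $[0,1]$ with a density whose upper and lower bounds have ratio $\Lambda\ge1$, and that the Fourier coefficients satisfy
\begin{equation}\label{eq:fourier}
|\hat f(k)|\le M|k|^{-\alpha}\qquad(f\in\cF,\ k\ne0)
\end{equation}
for some $\alpha>1/2$, there called $v$. Our fixed-design proof uses neither condition.

\section{Algorithm: Interleaved Resampling and Wild Refitting}\label{sec:alg}
We recall Algorithm~1 of the source. Choose a pilot predictor $\bar f$, which may depend on the data; for example, $\bar f=\fb$. Put $v=y-\bar f$ and $u=\bar f-f^*$, so that $w=v+u$. Draw a uniform sign vector $\eps\in\{\pm1\}^n$ and uniform $m$-element subsets $\cS_1,\dots,\cS_K$ of $[n]$, independently of one another and of the data and pilot. The source takes $m=n^\beta$ with $0<\beta<1$.

In round $k$, choose scales $\rho_1^k,\rho_2^k>0$ and compute
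\[
\tilde f^k=\Alg\big(\{(x_i,\fb(x_i)+\rho_1^k\eps_iv_i)\}_{i\in\cS_k}\big),\qquad
\check f^k=\Alg\big(\{(x_i,\fb(x_i)-\rho_2^k\eps_iv_i)\}_{i\in\cS_k}\big).
\]
The scales may depend on everything drawn so far. We call $\|\tilde f^k-\fb\|_{\cS_k}$ and $\|\check f^k-\fb\|_{\cS_k}$ the \emph{refit distances}. The two wild optimisms of the round add up to\footnote{The source prints the second term with the opposite sign. We read this as a misprint: the two terms would cancel for a linear class, and the source's processes $C_n$ and $\mathcal H^\eps_\cD$ carry the sign used here.}
\[
\Opt_k:=\ip{\eps v}{\tilde f^k-\fb}_{\cS_k}+\ip{\eps v}{\fb-\check f^k}_{\cS_k}.
\]

\section{Bounding the Empirical Excess Risk $\cE_\cD(\fb)$}\label{sec:fixed}
\paragraph{Roadmap.}
Subsection~\ref{sub:notation} states the inequality to be proved. Subsection~\ref{sub:bound} derives it from four short lemmas, and Subsection~\ref{sub:limits} shows why it has to be qualified.

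\subsection{Notational Preliminaries}\label{sub:notation}
The \emph{width} of a set $\cC\subset\cF$ in the direction $a\in\RR^n$ is
\[
\omega_\cS(\cC;a):=\sup_{f,g\in\cC}\ip a{f-g}_\cS .
\]
It increases with $\cC$. If $\cC$ lies in a $\|\cdot\|_\cS$-ball of radius $s$, the width is a seminorm in $a$, and
\begin{equation}\label{eq:lip}
\omega_\cS(\cC;a)\le 2s\|a\|_2/\sqrt{|\cS|}.
\end{equation}

Fix a radius $r>0$. As in the source's proof, $r$ is nonrandom given the covariates, and the guarantee concerns the event $\hat r_n\le r$. The source's pilot error and deviation term are
\[
V_{2r}(\bar f)=\omega_\cD\big(\BB_{2r}(\fb;\cD);\eps u\big),\qquad
R(\delta)=10\sqrt2\,r\tau\sqrt{\frac{\log(1/\delta)}n}+32\,r\tau\sqrt{\frac{\log(K/\delta)}K}.
\]
Its theorem supposes that all refit distances equal $2\tilde r$, where
\[
\tilde r=3\sqrt\Lambda\,r+7M\sqrt{\frac\Lambda{2\alpha-1}}\Big(\frac{\log n}m\Big)^{\alpha-1/2}\ \ge\ 3r .
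\]
It asserts that for sufficiently large $n$, with probability at least $1-5\delta$,
\begin{equation}\label{eq:source}
\Opt^*_\cD(\fb)\le\cB:=\frac1K\sum_{k=1}^K\Opt_k+R(\delta)+V_{2r}(\bar f).
\end{equation}
The source defines the true optimism $\Opt^*_\cD(\fb)$ as $2\ip w{\fb-f^*}_\cD$, whereas its proof estimates $\ip w{\fb-f^*}_\cD$, the quantity used by \citet{W25}. To cover both readings, let
\[
\kappa=2\ \text{ if every $w_i$ has a symmetric law},\qquad \kappa=1\ \text{ otherwise}.
\]

\subsection{Bounding the True Optimism}\label{sub:bound}
The lemmas below are proved in Appendix~\ref{app:lemmas}. In them, $t\ge2$ and
\[
H:=r\sqrt{m/t},\qquad\gamma:=r\tau\sqrt{t/m}.
\]
The first says that a pair of refits bounds a width on the subsample.

\begin{lemma}\label{lem:refit}
If both refit distances in round $k$ are at least $s$, then $\omega_{\cS_k}(\BB_s(\fb;\cS_k);\eps v)\le\Opt_k$.
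\end{lemma}

The second bounds the true optimism by the width of one cell, rather than of a whole ball.

\begin{lemma}\label{lem:cells}
There is a nonrandom partition of $\BB_r(f^*;\cD)$ into cells $\cC$ such that
\begin{equation}\label{eq:cell}
\|f-g\|_\cD\le2r\quad\text{and}\quad\max_i|f(x_i)-g(x_i)|\le2H\qquad(f,g\in\cC),
\end{equation}
and such that, with probability at least $1-4e^{-t}$, every cell $\cC$ and every $f\in\cC$ satisfy
\[
\kappa\ip w{f-f^*}_\cD\le\omega_\cD(\cC;\eps w)+12\gamma\sqrt{\log(15m)}.
\]
\end{lemma}

The second bound in \eqref{eq:cell} is what allows the width to be passed to a subsample.

\begin{lemma}\label{lem:sample}
Fix $\cC\subset\cF$ satisfying \eqref{eq:cell}, $f_0\in\cC$, and $b\in[-\tau,\tau]^n$. For a uniform $m$-element subset $\cS$ of $[n]$, with probability at least $1-3e^{-t}$,
\[
\omega_\cD(\cC;b)\le\omega_\cS\big(\BB_{4r}(f_0;\cS);b\big)+4\gamma .
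\]
\end{lemma}

These three lemmas suffice when all $|v_i|\le\tau$. For a general pilot we truncate $v$ and $u$, and the last lemma undoes the truncation. Its error does not depend on the size of $a$.

\begin{lemma}\label{lem:contract}
Let $N$ be a seminorm on $\RR^n$ with $N\le L\|\cdot\|_2$. Fix $a\in\RR^n$ and $b\in[-\tau,\tau]^n$, with each $b_i$ between $0$ and $a_i$. With probability at least $1-3e^{-t}$,
\[
N(\eps b)\le N(\eps a)+5L\tau\sqrt t .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $1\le m\le n$, $K\ge1$, $r>0$ and $0<\delta<1$. With probability at least $1-5\delta$, the following holds. If $\hat r_n\le r$, then every round $k$ whose two refit distances are at least $4r$ satisfies
\[
\kappa\ip w{\fb-f^*}_\cD\le\Opt_k+V_{2r}(\bar f)+64\,r\tau\sqrt{\frac{\log(15m)\log(K/\delta)}m}.
\]
\end{theorem}

\begin{proof}
We may assume $\delta<1/5$, so that $t:=2\log(K/\delta)\ge2$. On the event $\hat r_n\le r$, let $\cC$ be the cell containing $\fb$. Put
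\[
b_i=\operatorname{median}(0,v_i,w_i),\qquad c_i=w_i-b_i=\operatorname{median}(w_i,u_i,0).
\]
Then $b,c\in[-\tau,\tau]^n$, each $b_i$ lies between $0$ and $v_i$, and each $c_i$ lies between $0$ and $u_i$. The cell $\cC$ and the vectors $b,c$ are determined by the data and the pilot.

Fix $k$, and write $\cS=\cS_k$ and $\cG=\BB_{4r}(\fb;\cS)$. Then
\begin{align*}
\kappa\ip w{\fb-f^*}_\cD-12\gamma\sqrt{\log(15m)}
&\le\omega_\cD(\cC;\eps b)+\omega_\cD(\cC;\eps c)\\
&\le\omega_\cS(\cG;\eps b)+\omega_\cD(\cC;\eps c)+4\gamma\\
&\le\omega_\cS(\cG;\eps v)+\omega_\cD(\cC;\eps u)+54\gamma\\
&\le\Opt_k+V_{2r}(\bar f)+54\gamma .
\end{align*}
The first line is Lemma~\ref{lem:cells} with $w=b+c$. The second is Lemma~\ref{lem:sample}, conditionally on the data, the pilot and $\eps$. The third applies Lemma~\ref{lem:contract} twice, conditionally on the data, the pilot and $\cS$; by \eqref{eq:lip} we may take $L=8r/\sqrt m$ and $L=2r/\sqrt m$. The last line uses Lemma~\ref{lem:refit} and $\cC\subset\BB_{2r}(\fb;\cD)$.

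Over all rounds, the exceptional events have probability at most $13Ke^{-t}\le13\delta^2\le5\delta$. Since $54\le33\sqrt{\log15}$, the total error is at most $45\gamma\sqrt{\log(15m)}$, and $45\sqrt2\le64$.
\end{proof}

\begin{corollary}[The source's bound]\label{cor:source}
Suppose that $m\ge4K\log(15m)$. With probability at least $1-5\delta$, if $\hat r_n\le r$ and all refit distances are at least $4r$ (in particular, if they equal $2\tilde r$), then
\[
\kappa\ip w{\fb-f^*}_\cD\le\cB .
\]
In that case $\cE_\cD(\fb)\le2\cB$, and $\cE_\cD(\fb)\le\cB$ if the noise is symmetric or $\cF$ is convex.
\end{corollary}

\begin{proof}
Average Theorem~\ref{thm:main} over $k$, use $64\sqrt{\log(15m)/m}\le32/\sqrt K$, and apply \eqref{eq:basic}.
\end{proof}

\paragraph{Explanation of Theorem~\ref{thm:main}.}
For given $K$ and $m=n^\beta$, the hypothesis of the corollary just says that $n$ is large. Under that hypothesis the theorem is the stronger statement, because its deviation term tends to zero with $K$ fixed. By contrast, $R(\delta)\ge2r\tau$ whenever $K\le256\log(K/\delta)$, and then \eqref{eq:source} already follows from Cauchy--Schwarz. If $r$ is to be chosen from a fixed finite grid after seeing the data, a union bound over the grid applies.

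\subsection{Why the Qualifications Are Needed}\label{sub:limits}
Corollary~\ref{cor:source} restricts $K$, and it has $\kappa=1$ for asymmetric noise. Neither restriction can be dropped, even under all of the source's assumptions and with a perfect pilot.

\begin{proposition}\label{prop:limits}
Fix $\beta\in(0,1)$ and $\delta\in(0,1/5)$, and let $m=\lceil n^\beta\rceil$. For each of (a) and (b) there are models with uniform covariates on $[0,1]$, i.i.d.\ noise, $\tau=1$, $\bar f=f^*$ and \eqref{eq:fourier} with $\alpha=3/4$, together with nonrandom radii $r$, such that with probability tending to one $\hat r_n\le r$, all refit distances can be made equal to $2\tilde r$, and then:
\begin{enumerate}
\item[(a)] $2\ip w{\fb-f^*}_\cD\ge\cE_\cD(\fb)>\cB$. Here $K$ and the model do not depend on $n$.
\item[(b)] $\ip w{\fb-f^*}_\cD=\cE_\cD(\fb)>\cB$. Here $K=\lceil m\log^3m\rceil$, the class is convex, the noise is symmetric, and both depend on $n$.
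\end{enumerate}
\end{proposition}

Thus the range of $K$ in Corollary~\ref{cor:source} is optimal up to logarithmic factors. In particular, the threshold for $n$ cannot depend only on $\delta,\beta,\alpha$ and the density bounds, as the source's threshold does.

The same construction shows why we avoid norm equivalence. For $\alpha<1$, a sufficiently narrow pulse $h$ of any height satisfies \eqref{eq:fourier}. If it covers one point of $\cS$ and no other covariate, then $\|h\|_\cS^2=(n/m)\|h\|_\cD^2$. The source's norm-equivalence lemma excludes this because its proof bounds the empirical norm of a Fourier tail by the $L^2$ norm of that tail, a step that is not valid.

\section{Statistical Guarantee on the Excess Risk $\cE(\fb)$}\label{sec:random}
Now let the covariates be i.i.d.\ with law $\nu$ on $[0,1]^d$, and put $\cE(\fb)=\|\fb-f^*\|_{L^2(\nu)}^2$. In its Sections~5 and~6, the source asserts for every $\alpha>d/2$ that $\cE(\fb)$ is at most $4\Lambda\cB$ plus a remainder of order $n^{-1+d/(2\alpha)}$, up to logarithms. The correct range is $\alpha>d$. There we use the following comparison, in which $C$ depends only on $\alpha$ and $d$.

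\begin{lemma}\label{lem:population}
Let $\cF$ consist of continuous functions satisfying \eqref{eq:fourier} with $\alpha>d$, and let $n\ge\max\{2,C\log(n/\delta)\}$. With probability at least $1-\delta$, every $h\in\cF-\cF$ satisfies
\[
\|h\|_{L^2(\nu)}^2\le2\|h\|_\cD^2+CM^2\log(n/\delta)/n .
\]
\end{lemma}

\begin{theorem}\label{thm:random}
Under the hypotheses of Corollary~\ref{cor:source} and Lemma~\ref{lem:population}, with probability at least $1-6\delta$, if $\hat r_n\le r$ and all refit distances are at least $4r$, then
\[
\cE(\fb)\le4\cB+CM^2\log(n/\delta)/n .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:population} to $h=\fb-f^*$, and use $\cE_\cD(\fb)\le2\cB$.
\end{proof}

This gives the source's random-design inequality, with a faster remainder whose constant depends on $M$. In the remaining range no such inequality holds.

\begin{proposition}\label{prop:random}
Let $d/2<\alpha\le d$. There is a model with uniform covariates and a class of continuous functions satisfying \eqref{eq:fourier} with the following property. For every $B>0$, some least-squares procedure almost surely has $\hat r_n=r=1$ and $\cE(\fb)\ge B^2/2$, while refits at any distance $s>0$ give $\cB=2s+R(\delta)$.
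\end{proposition}

\section{Discussion}
In fixed design, subsampled wild refitting needs no regularity of the model class, and its deviation term is controlled by the subsample size even with one round. Regularity is needed only to pass from the observed covariates to new ones.

Several limitations of the method remain. The pilot error is not observable, a radius $r\ge\hat r_n$ must be supplied, and the refits must be exact minimizers. We have neither used nor verified the source's results on the first two points. We also leave open the logarithmic gap between Corollary~\ref{cor:source} and Proposition~\ref{prop:limits}(b).

\appendix
\section{Mathematical Tools}\label{app:tools}
The main theorem uses the first two inequalities below, together with the chain rule for relative entropy and Pinsker's inequality. The third is used only in Section~\ref{sec:random}.

\begin{lemma}[Convex concentration]\label{lem:convex}
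Let $X$ have independent coordinates in $[-\tau,\tau]$, and let $F:\RR^n\to\RR$ be convex and $L$-Lipschitz. For $x>0$,
\[
\PP\big(|F(X)-\EE F(X)|>L\tau\sqrt{8x}\big)\le2e^{-x}.
\]
\end{lemma}
This form of Talagrand's inequality is due to \citet{Samson}; it is Theorem~3.24 of \citet{W19}, rescaled.

\begin{lemma}[Bernstein]\label{lem:bernstein}
Let $z\in[-B,B]^n$ with $\|z\|_\cD\le\sigma$, and let $\cS$ be a uniform $m$-element subset of $[n]$. With probability at least $1-e^{-t}$,
\[
\frac1m\sum_{i\in\cS}z_i\le\frac1n\sum_{i=1}^nz_i+\sigma\sqrt{\frac{2t}m}+\frac{Bt}{3m}.
\]
\end{lemma}
For sampling with replacement, see \citet[Theorem~2.10]{BLM}. Its bound on the moment generating function carries over by \citet[Theorem~4]{Hoeffding}.

\begin{lemma}[Matrix Chernoff]\label{lem:chernoff}
Let $X_1,\dots,X_n$ be independent positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $Q$. Then $\frac1n\sum_iX_i\succeq\frac34I$ with probability at least $1-De^{-n/(32Q)}$.
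\end{lemma}
This follows from \citet[Theorem~1.1]{Tropp}.

\section{Proofs in Section~\ref{sec:fixed}}\label{app:fixed}
\subsection{The Four Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:refit}]
Write $\cS=\cS_k$, and let $f,g\in\BB_s(\fb;\cS)$. Expanding the square loss that $\tilde f^k$ minimizes gives
\[
2\rho_1^k\ip{\eps v}{\tilde f^k-f}_\cS\ge\|\tilde f^k-\fb\|_\cS^2-\|f-\fb\|_\cS^2\ge0 .
\]
Likewise $\ip{\eps v}{g-\check f^k}_\cS\ge0$. Hence $\ip{\eps v}{f-g}_\cS\le\ip{\eps v}{\tilde f^k-\check f^k}_\cS=\Opt_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Label $f\in\BB_r(f^*;\cD)$ by the vector $q\in\ZZ^n$ obtained by rounding each coordinate of $(f-f^*)/H$ toward zero. A cell consists of all functions with a given label, so \eqref{eq:cell} holds. Every label satisfies $\|q\|_1\le\|q\|_2^2\le nr^2/H^2=nt/m$. The number $J$ of cells therefore obeys
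\[
J\le(m+1)^{nt/m}\sum_{q\in\ZZ^n}(m+1)^{-\|q\|_1}=(m+1)^{nt/m}(1+2/m)^n .
\]
Since $t\ge2$ and $m\le n$,
\[
x:=t+\log J\le\frac{nt}m\big(2+\log(m+1)\big)\le\frac{nt}m\log(15m).
\]

Fix a cell $\cC$ and put $F(a)=\sup_{f\in\cC}\ip a{f-f^*}_\cD$. This function is sublinear and $(r/\sqrt n)$-Lipschitz, and $\omega_\cD(\cC;a)=F(a)+F(-a)$. For an independent copy $w'$ of $w$, Jensen's inequality gives
\[
\EE F(w)\le\EE F(w-w')=\EE F(\eps(w-w'))\le\EE F(\eps w)+\EE F(-\eps w)=\EE\,\omega_\cD(\cC;\eps w).
\]
If the noise is symmetric, then $w$, $\eps w$ and $-\eps w$ have the same law. So in both cases $\kappa\EE F(w)\le\EE\,\omega_\cD(\cC;\eps w)$. Apply Lemma~\ref{lem:convex} to $F(w)$ and to $\omega_\cD(\cC;\eps w)$. With probability at least $1-4e^{-x}$,
\[
\kappa F(w)-\omega_\cD(\cC;\eps w)\le(\kappa+2)\,r\tau\sqrt{8x/n}\le12\gamma\sqrt{\log(15m)}.
\]
A union bound over the $J$ cells finishes the proof.
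\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Before drawing $\cS$, choose $f,g\in\cC$ with $\ip b{f-g}_\cD\ge\omega_\cD(\cC;b)-\gamma/2$. We apply Lemma~\ref{lem:bernstein} three times. With $z=(f-f_0)^2$, $B=4H^2$ and $\sigma=4Hr$, it gives
\[
\|f-f_0\|_\cS^2\le\big(4+4\sqrt2+\tfrac43\big)r^2<16r^2 .
\]
The same holds for $g$, so $f,g\in\BB_{4r}(f_0;\cS)$. With $z=-b(f-g)$, $B=2\tau H$ and $\sigma=2\tau r$, it gives
\[
\ip b{f-g}_\cS\ge\ip b{f-g}_\cD-\big(2\sqrt2+\tfrac23\big)\gamma\ge\omega_\cD(\cC;b)-4\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $\mu=\EE N(\eps b)$. By Lemma~\ref{lem:convex}, $N(\eps b)\le\mu+3L\tau\sqrt t$ with probability at least $1-2e^{-t}$. It remains to show that the set
\[
A=\{z\in\{\pm1\}^n:N(za)<\mu-2L\tau\sqrt t\}
\]
satisfies $\PP(\eps\in A)\le e^{-t}$. Suppose not. Let $\xi$ be uniform on $A$, and put $d_i=\EE[\xi_i\mid\xi_{<i}]$, a function of $\xi_{<i}$. By Pinsker's inequality, a sign with mean $d_i$ has relative entropy at least $d_i^2/2$ with respect to a fair sign. The chain rule then gives
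\begin{equation}\label{eq:entropy}
\sum_i\EE d_i^2\le2\log\frac1{\PP(\eps\in A)}\le2t .
\end{equation}

Write $b_i=\lambda_ia_i$, and order the coordinates at the outset so that $0\le\lambda_1\le\dots\le\lambda_n\le1$. Let $U$ be uniform on $[0,1]$ and independent of $\eps$. We couple $\xi$ to $\eps$ by drawing its signs in order, with
\[
\EE[\xi_i\mid\eps,U,\xi_{<i}]=d_i+(1-|d_i|)\,\eps_i\,\II(U<\lambda_i)\in[-1,1].
\]
The sign $\eps_i$ is independent of $(U,\xi_{<i})$, so $\EE[\xi_i\mid U,\xi_{<i}]=d_i$. Thus $\xi$ is uniform on $A$ and independent of $U$. If $U\ge\lambda_i$, then none of $\xi_1,\dots,\xi_i$ uses $\eps$, and $\EE[\xi_i\mid\eps,U]=0$ because $A=-A$.

Let $g=g(\eps)$ be a subgradient of $N$ at $\eps b$. Then $g\cdot(\eps b)=N(\eps b)$, $g\cdot z\le N(z)$ for all $z$, and $\|g\|_2\le L$. By the previous paragraph,
\[
\EE[g_i\xi_i]=\lambda_i\EE[g_i\eps_i]+\EE\big[g_i\,(d_i-|d_i|\eps_i)\,\II(U<\lambda_i)\big].
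\]
Each of $g_i$ and $d_i$ is independent of $U$, and averaging $(d_i-|d_i|\eps_i)^2$ over $\eps_i$ gives $2d_i^2$. By Cauchy--Schwarz, the last term has absolute value at most $(\lambda_i\EE g_i^2)^{1/2}(2\lambda_i\EE d_i^2)^{1/2}$. Multiply by $a_i$, sum, and use $\lambda_i|a_i|\le\tau$ and \eqref{eq:entropy}:
\[
\EE N(\xi a)\ge\sum_ia_i\EE[g_i\xi_i]
\ge\mu-\tau\sum_i\big(2\,\EE g_i^2\,\EE d_i^2\big)^{1/2}\ge\mu-2L\tau\sqrt t .
\]
This contradicts $\xi\in A$.
\end{proof}

\subsection{The Counterexamples}
\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Given an interval $I\subset[0,1]$ and a closed set $Z\subset\RR$ containing $0$, let $\cF$ consist of the step functions that take values in $Z$, vanish outside $I$, and satisfy \eqref{eq:fourier} with $\alpha=3/4$. The indicator of an interval of length $\eta$ has Fourier coefficients of size at most $\min(\eta,1/|k|)\le\eta^{1/4}|k|^{-3/4}$. Hence, for every $M>0$, the class almost surely interpolates arbitrary values in $Z$ at the covariates in $I$. A least-squares fit therefore replaces each response in $I$ by a nearest point of $Z$. Take $f^*=\bar f=0$, so that $v=w$ and $V_{2r}(\bar f)=0$. All limits below are in probability.

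\smallskip
(a) Take $I=[0,1]$, $Z=[-\frac14,0]\cup\{\frac32\}$, $M=1$, $p=10^{-4}$ and $r=2\sqrt p$. Let $w_i=1-p$ with probability $p$, and $w_i=-p$ otherwise. The fitted values are $\frac32$ and $-p$ respectively. Thus
\[
\cE_\cD(\fb)\to\tfrac94p+p^2(1-p)<r^2,\qquad 2\tilde r\to0.12 .
\]
For scales $\rho\in[1,1/(2p)]$, no pseudo-response equals $\frac34$, the only discontinuity of the projection onto $Z$. Each refit distance is therefore continuous on this range. At $\rho=1$, fitted values move by at most $\frac74$ where $w_i>0$ and by at most $p$ elsewhere, so the distance is at most $0.02+o(1)$. At $\rho=1/(2p)$, a fraction $(1-p)/2+o(1)$ of them move by $\frac14-p$, so the distance is at least $0.17-o(1)$. Hence $2\tilde r$ is attained.

For such refits, split $\Opt_k=\ip{\eps w}{\tilde f^k-\check f^k}_{\cS_k}$ according to the sign of $w_i$:
\[
\Opt_k\le\frac74\cdot\frac{|\{i\in\cS_k:w_i>0\}|}m+p\,\|\tilde f^k-\check f^k\|_{\cS_k}\le1.75p+0.24p+o(1).
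\]
For a large enough constant $K$ we have $R(\delta)\le p/4$ for all large $n$. Then $\cB\le2.24p+o(1)$, while the limit of $\cE_\cD(\fb)$ exceeds $2.25p$.

\smallskip
(b) Put $\ell=\log m$, $q=2\ell/m$, $p=\ell^{-2}$ and $r^2=2pq=4/(m\ell)$. Take $I=[0,q]$, $Z=\RR$ and $M=1/n$, so that $\tilde r=(3+o(1))r$. Let $w_i$ be symmetric, with $|w_i|=1$ with probability $p$ and $|w_i|=1/n$ otherwise. The fitted values are $z_i=w_i\II(x_i\in I)$. Since $npq\to\infty$,
\[
\ip w{\fb-f^*}_\cD=\cE_\cD(\fb)=\|z\|_\cD^2=(1+o(1))\,r^2/2 .
\]
The probability that some subsample has no covariate in $I$ is at most $K(1-q)^m\le K/m^2\to0$. Outside that event, the refit distance $\rho\|z\|_{\cS_k}$ can be set to $2\tilde r$ in every round, and then $\Opt_k=4\tilde r\|z\|_{\cS_k}$. Let $n_k$ count the $i\in\cS_k$ with $|z_i|=1$. Since $\sqrt{n_k}\le n_k$,
\[
\EE\|z\|_{\cS_k}\le\frac{\EE n_k}{\sqrt m}+\frac1n=\frac r{\sqrt\ell}+\frac1n=o(r).
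\]
By Markov's inequality, $K^{-1}\sum_k\Opt_k=o(r^2)$. Also $R(\delta)=O\big(r/\sqrt n+r/(\ell\sqrt m)\big)=o(r^2)$. Therefore $\cB=o(r^2)$.
\end{proof}

\section{Proofs in Section~\ref{sec:random}}\label{app:random}
\begin{proof}[Proof of Lemma~\ref{lem:population}]
Put $a_0=1$, $a_k=|k|^{-\alpha}$ for $k\in\ZZ^d\setminus\{0\}$, and $A=\sum_ka_k<\infty$. Each $h\in\cF-\cF$ is continuous, and so equals its absolutely convergent Fourier series. Choose a set $T\ni0$ of $D$ frequencies, with $2\le D\le n^C$, such that $\sum_{k\notin T}a_k\le1/n$. The partial sum $h_T$ is then uniformly within $2M/n$ of $h$.

Write $h_T(x)=\theta^\top\phi(x)$, where $\phi(x)=(\sqrt{a_k}\,e^{2\pi\mathrm ik\cdot x})_{k\in T}$. Then $\|\phi(x)\|_2^2\le A$. Since $|h-\hat h(0)|\le2MA$ everywhere,
\[
\|\theta\|_2\le|\hat h(0)|+2M\sqrt A\le\|h\|_\cD+4MA .
\]
Let $\Sigma=\EE[\phi\phi^*]$ and $\lambda=64A\log(D/\delta)/n$. The hypothesis on $n$ gives $\lambda\le1/100$. Apply Lemma~\ref{lem:chernoff} with $Q=2A/\lambda$ to
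\[
X_i=(\Sigma+\lambda I)^{-1/2}\big(\phi(x_i)\phi(x_i)^*+\lambda I\big)(\Sigma+\lambda I)^{-1/2}.
\]
With probability at least $1-\delta$, every $h$ satisfies $\|h_T\|_{L^2(\nu)}^2\le\frac43\|h_T\|_\cD^2+\lambda\|\theta\|_2^2$. Consequently
\[
\|h\|_{L^2(\nu)}\le\big(\sqrt{4/3}+0.1\big)\|h\|_\cD+4MA\sqrt\lambda+5M/n .
\]
Square this inequality, using $(x+y)^2\le\frac54x^2+5y^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Let $\cF$ be the class of all continuous functions satisfying \eqref{eq:fourier} with $M=1$. Take $f^*=\bar f=0$, and let the $w_i$ be fair signs. Fix a smooth function $\psi$ supported in the unit ball, with $\psi(0)=1$, and put
\[
\Psi_L(x)=\frac1L\sum_{j=L+1}^{2L}\psi(2^jx).
\]
Its support shrinks to the origin as $L\to\infty$, and $\Psi_L(0)=1$. The bound $|\hat\psi(\zeta)|\le C\min(1,|\zeta|^{-d-1})$ gives, for $k\ne0$,
\[
|k|^d\,|\hat\Psi_L(k)|\le\frac CL\sum_{j\in\ZZ}\min\big\{(2^{-j}|k|)^d,\,(2^{-j}|k|)^{-1}\big\}\le\frac{C'}L .
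\]
Let $\Alg$ return $B+\sum_i(y_i-B)\Psi_L(\cdot-x_i)$, with $L$ large enough for the dataset at hand. The pulses then have disjoint supports inside the cube, of total volume at most $1/2$, and the output belongs to $\cF$. It interpolates the data, so it minimizes the square loss.

Thus $\hat r_n=1$ and $\cE(\fb)\ge B^2/2$. A refit with scale $s$ also interpolates, so its distance and its optimism both equal $s$. Since $V_{2r}(\bar f)=0$, we obtain $\cB=2s+R(\delta)$.
\end{proof}

\end{document}
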